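# Counting the Iterations of SVM Solvers Without Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Steinwart, Hush, and Scovel (2011) on the number of iterations needed to train a support vector machine without offset. The proof does not derive a convergence rate. It sorts the iterations into two kinds and counts each kind directly, and the two counts yield the two terms of the bound. The argument covers all parameter values and all feasible initializations, and it improves the first term by a factor of at least $2n$, where $n$ is the sample size.

**Keywords:** support vector machines, decomposition algorithms, iteration bounds

## 1. Introduction

Run time guarantees for support vector machine (SVM) solvers are traditionally obtained in three stages. One bounds the gain of a single iteration from below, solves the resulting nonlinear recursion for the dual sub-optimality, and converts the dual rate into a statement about the duality gap. For rate certifying algorithms this program was carried out by Hush and Scovel (2003), Hush et al. (2006), List and Simon (2007), and List et al. (2007). Steinwart et al. (2011) follow it to prove their main result, Theorem 6, which bounds the number of iterations of maximum gain solvers for SVMs without offset. They use two lemmas on functionals of index sets and a proposition that sets up the recursion, whose solution they import from List and Simon (2007).

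Later work obtained better rates for related methods. For example, Shalev-Shwartz and Zhang (2013) show that randomized dual coordinate ascent with regularization parameter $\lambda$ reaches an expected duality gap $\varepsilon$ in $O(n+1/(\lambda\varepsilon))$ steps, up to logarithmic factors. They too solve a recursion for the dual sub-optimality, and then return to the gap in a second argument. See Lacoste-Julien et al. (2013) and Beck et al. (2018) for further primal-dual rates, and Karimireddy et al. (2019) for greedy selection rules. Instance-dependent linear rates for cyclic updates are given by Wang and Lin (2014) and Gladin and Ibodova (2026).

Our aim is to show that the theorem of Steinwart et al. (2011) can be proved without the nonlinear recursion. Until the solver stops, every iteration either removes a fixed *fraction* of the dual sub-optimality, or removes a fixed *amount* at a time when little is left. Iterations of the first kind are counted by a logarithm, and those of the second kind by a division. The one-step estimates behind this are classical, and we credit them below. Our contribution is the observation that this count already gives the full theorem.

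Section 2 recalls the solvers. Section 3 contains the proof, which consists of one lemma and the count, followed by an optional refinement. Section 4 concludes.

## 2. The Solvers and Their Stopping Criterion

Let $(x_1,y_1),\dots,(x_n,y_n)\in X\times\{-1,1\}$ be a training set, and let $k$ be a kernel with $k(x,x)=1$ for all $x\in X$. The matrix $K$ with entries $K_{i,j}:=y_iy_jk(x_i,x_j)$ is positive semi-definite with unit diagonal, so $|K_{i,j}|\le 1$. Fix $\lambda>0$ and weights $w_{\rm pos},w_{\rm neg}\in(0,1]$. We put $C_i:=w_{\rm pos}/(2\lambda n)$ if $y_i=1$ and $C_i:=w_{\rm neg}/(2\lambda n)$ otherwise. Thus

$$C_i\le B:=\frac{1}{2\lambda n},\qquad i=1,\dots,n.$$

The dual problem of the SVM without offset is to maximize

$$W(\alpha):=\langle e,\alpha\rangle-\tfrac12\langle\alpha,K\alpha\rangle$$

over the box $[0,C]:=[0,C_1]\times\dots\times[0,C_n]$, where $e:=(1,\dots,1)$. We denote a maximizer by $\alpha^*$ and the dual sub-optimality by

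$$D(\alpha):=W(\alpha^*)-W(\alpha).$$

Given $\varepsilon>0$, the solvers of Steinwart et al. (2011) start at some $\alpha^{(0)}\in[0,C]$ and iterate as long as the *clipped duality gap* satisfies

$$S(\alpha):=\langle\alpha,K\alpha\rangle-\langle e,\alpha\rangle+\sum_{i=1}^nC_i\,[\nabla W_i(\alpha)]_0^2\;>\;\frac{\varepsilon}{2\lambda}.\tag{1}$$

Here $\nabla W(\alpha)=e-K\alpha$ and $[t]_0^2:=\max\{0,\min\{2,t\}\}$.

An iteration of their 1D-SVM moves to the best feasible point that differs from $\alpha$ in at most one coordinate. Their theorem also covers every 2D-SVM, that is, every solver updating two coordinates, whose gain in each iteration is at least that of this move. Writing $e_i$ for the $i$-th standard basis vector, we see that in both cases the next iterate $\alpha^+\in[0,C]$ satisfies

$$W(\alpha^+)\ge W(\alpha+\delta e_i)\qquad\text{for all $i$ and $\delta$ with }\alpha+\delta e_i\in[0,C].\tag{2}$$

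We use nothing else about the update. Taking $\delta=0$ shows that $D$ never increases during a run.

## 3. Convergence Analysis

Our only tool is the expansion of the quadratic $W$. For $\alpha,v\in\mathbb R^n$ we have

$$W(\alpha+v)-W(\alpha)=\langle\nabla W(\alpha),v\rangle-\tfrac12\langle v,Kv\rangle,\qquad 0\le\langle v,Kv\rangle\le\|v\|_1^2,\tag{3}$$

where the last inequality follows from $|K_{i,j}|\le1$. We abbreviate

$$m:=\min\{1,2\lambda\varepsilon\},\qquad \eta:=\frac{m\varepsilon}{4\lambda}.$$

The following lemma describes the two kinds of iterations.

**Lemma 1** *Let $\alpha,\alpha^+\in[0,C]$ satisfy (1) and (2), and let $\Delta:=W(\alpha^+)-W(\alpha)$ be the gain. Then $D(\alpha)>\eta$, and at least one of the following holds:*

*(a) $\Delta\ge D(\alpha)/(2n)$.*

*(b) $\Delta>\varepsilon^2/2$ and $D(\alpha)<nB^2$.*

The estimates in the proof are known in various forms. The quantity $G$ and the choice of the coordinate $i$ come from the theory of rate certifying algorithms, and the bound $D(\alpha)>\eta$ is an instance of the usual comparison between gap and sub-optimality; see List et al. (2007) and Steinwart et al. (2011, Lemmas 3 and 4). The two cases correspond to the full and short steps of the Frank–Wolfe method; see Bomze et al. (2021, Sections 4 and 5.2), and Karimireddy et al. (2019) for a related classification of coordinate steps. We prove everything that we need.

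**Proof** Write $g:=\nabla W(\alpha)$. Put $d_j:=C_j-\alpha_j$ if $g_j\ge0$ and $d_j:=-\alpha_j$ otherwise. Then $|d_j|\le B$, and $\alpha+d$ maximizes $\langle g,\cdot\rangle$ over $[0,C]$. The number

$$G:=\langle g,d\rangle=\langle\alpha,K\alpha\rangle-\langle e,\alpha\rangle+\sum_{j=1}^nC_j\max\{0,g_j\}$$

therefore satisfies, by (1) and (3),

$$G\ge S(\alpha)>\frac{\varepsilon}{2\lambda}=nB\varepsilon\qquad\text{and}\qquad G\ge\langle g,\alpha^*-\alpha\rangle\ge D(\alpha).\tag{4}$$

The point $\alpha+md$ is feasible. Hence (3), together with $\|d\|_1\le1/(2\lambda)$ and $m\le2\lambda\varepsilon$, gives

$$D(\alpha)\ge mG-\frac{m^2}{8\lambda^2}>\frac{m\varepsilon}{2\lambda}-\frac{m\varepsilon}{4\lambda}=\eta.$$

Now pick an $i$ with $g_id_i\ge G/n$. Since $G/n>B\varepsilon$, the numbers $g_i$ and $d_i$ have the same sign, and $|g_i|>\varepsilon$. Let $\delta$ be whichever of the two is closer to zero. Then $\alpha+\delta e_i$ lies between $\alpha$ and $\alpha+d_ie_i$, so it is feasible, and (2) and (3) yield

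$$\Delta\ge g_i\delta-\delta^2/2\ge g_i\delta/2.\tag{5}$$

If $|d_i|\le|g_i|$, then $\Delta\ge g_id_i/2\ge D(\alpha)/(2n)$, which is (a). Otherwise $|g_i|<|d_i|\le B$. Then $\Delta\ge g_i^2/2>\varepsilon^2/2$ and $D(\alpha)\le ng_id_i<nB^2$, which is (b). ■

It remains to count. In the bounds below, the maximum is read as $0$ if $D(\alpha^{(0)})=0$.

**Theorem 2** *Consider the 1D-SVM, or any other solver whose updates satisfy (2) and which stops as soon as (1) fails. For all $\varepsilon>0$, $\lambda>0$, $n\ge1$, and $\alpha^{(0)}\in[0,C]$, it terminates after at most*

$$\frac{1}{2n\lambda^2\varepsilon^2}+\max\left\{0,\left\lceil2n\ln\frac{D(\alpha^{(0)})}{\eta}\right\rceil\right\}\tag{6}$$

*iterations. In particular, the number of iterations is at most*

$$\left\lceil\frac{2}{\lambda\varepsilon\min\{1,2\lambda\varepsilon\}}\right\rceil+\max\left\{0,\left\lceil2n\ln\frac{4\lambda\bigl(W(\alpha^*)-W(\alpha^{(0)})\bigr)}{\varepsilon\min\{1,2\lambda\varepsilon\}}\right\rceil\right\},\tag{7}$$

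*which for $2\lambda\varepsilon\le1$ equals*

$$\left\lceil\frac{1}{\lambda^2\varepsilon^2}\right\rceil+\max\left\{0,\left\lceil2n\ln\frac{2\bigl(W(\alpha^*)-W(\alpha^{(0)})\bigr)}{\varepsilon^2}\right\rceil\right\}.$$

**Proof** Take any finite initial part of the run. Suppose that $p$ of its iterations satisfy (a). By Lemma 1, the remaining $q$ iterations satisfy (b). Recall that $D$ never increases.

If $p\ge1$, let $\alpha$ be the point at which the last of the $p$ iterations starts. Then

$$\eta<D(\alpha)\le\Bigl(1-\frac1{2n}\Bigr)^{p-1}D(\alpha^{(0)})\le\exp\Bigl(-\frac{p-1}{2n}\Bigr)D(\alpha^{(0)}),$$

and hence $p\le\lceil2n\ln(D(\alpha^{(0)})/\eta)\rceil$.

If $q\ge1$, then less than $nB^2$ is left to gain when the first of the $q$ iterations starts, and each of them gains more than $\varepsilon^2/2$. Hence

$$q<\frac{2nB^2}{\varepsilon^2}=\frac1{2n\lambda^2\varepsilon^2}.$$

Adding the two counts proves (6). The second terms of (6) and (7) coincide, and the first term of (7) is at least $1/(\lambda^2\varepsilon^2)$. This proves (7). ■

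The bound (7) and its special case are Theorem 6 of Steinwart et al. (2011), whose proof is now complete. Note also that the second case in the proof of Lemma 1 requires $\varepsilon<|g_i|<B$. If $2\lambda n\varepsilon\ge1$, it never occurs, and the first term of (6) can be dropped.

For small $\lambda\varepsilon$, a more careful count of the same iterations gives a first term of order $1/(\lambda\varepsilon)$, the order known from Shalev-Shwartz and Zhang (2013) for randomized updates. The device is the integral behind the variable drift theorem of Johannsen and of Mitavskiy, Rowe, and Cannings; see Lengler (2017).

**Corollary 3** *The first term of (6) can be replaced by $2/(\lambda\varepsilon)$.*

**Proof** Each of the $q$ iterations that violate (a) falls under the second case in the proof of Lemma 1. There we have $\Delta\ge g_i^2/2$, and (4) gives $|g_i|\ge G/(nB)\ge\max\{\varepsilon,2\lambda D(\alpha)\}$. Consequently,

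$$1\le\frac{2\Delta}{g_i^2}\le\int_{D(\alpha^+)}^{D(\alpha)}\frac{2\,dt}{\max\{\varepsilon,2\lambda t\}^2}.$$

The intervals of integration for different iterations have disjoint interiors, and so

$$q\le\int_0^\infty\frac{2\,dt}{\max\{\varepsilon,2\lambda t\}^2}=\frac{2}{\lambda\varepsilon}.\qquad\blacksquare$$

## 4. Conclusions

The iteration bound for SVMs without offset follows from the expansion (3), one case distinction, and a count. The functionals on index sets, the nonlinear recursion, and its imported solution are not needed.

The saving comes from using the stopping criterion in every iteration. That a large gap forces a large gain is a familiar fact, which Jaggi (2013) and Shalev-Shwartz and Zhang (2013) apply to bound the gap *after* establishing a rate for the objective value. Here it takes the place of that rate: an iteration that fails to contract the sub-optimality shows by itself that less than $nB^2$ remains to be gained.

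## References

A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Math. Program.*, 167:37–73, 2018.

I. M. Bomze, F. Rinaldi, and D. Zeffiro. Frank–Wolfe and friends: a journey into projection-free first-order optimization methods. arXiv:2106.10261, 2021.

E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Mach. Learn.*, 51:51–71, 2003.

D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *J. Mach. Learn. Res.*, 7:733–769, 2006.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.

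S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*, 2019. arXiv:1810.06999.

S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

J. Lengler. Drift analysis. arXiv:1712.00964, 2017.

N. List and H. U. Simon. General polynomial time decomposition algorithms. *J. Mach. Learn. Res.*, 8:303–321, 2007.

N. List, D. Hush, C. Scovel, and I. Steinwart. Gaps in support vector optimization. In *Proceedings of the 20th Conference on Learning Theory*, pages 336–348, 2007.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.*, 14:567–599, 2013.

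I. Steinwart, D. Hush, and C. Scovel. Training SVMs without offset. *J. Mach. Learn. Res.*, 12:141–202, 2011.

P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *J. Mach. Learn. Res.*, 15:1523–1548, 2014.
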